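\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Cost}{\mathsf{Cost}}
\numberwithin{equation}{section}

\title{Optimal Regret for Adaptive Nonlinear Control\\ with General Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown, time-varying, control-affine system that is driven by Gaussian noise and observed along one trajectory. We show that if each candidate model can be stabilized, then the expected regret per step is at most the classical entropy rate for regression over the model class, up to logarithmic factors and a transient. The result needs no matching condition, linear parameterization, incremental stability, persistent excitation or initial stabilizing controller. It gives regret $\widetilde O(\sqrt{pT})$ for every Lipschitz parameterization with $p$ parameters, and $\widetilde O(T^{(s+n)/(2s+n)})$ for $s$-H\"older dynamics in dimension $n$. We prove matching lower bounds for both rates. The proof rests on a randomized rule for when to change controllers, which reduces control along a single trajectory to learning from short episodes with resets.
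\end{abstract}

\section{Introduction}

Adaptive control asks how well a system can be controlled while its dynamics are being learned. Regret makes the question quantitative, by comparing the cost of the adaptive controller with that of an oracle that knows the dynamics. \citet{boffi} gave an answer for one family of nonlinear systems: after $T$ steps, control regret is at most of order $\sqrt{T\cdot\text{prediction regret}}$. In their setting, good prediction is therefore enough for good control.

That setting is special. The uncertainty is matched, so the input can cancel it and exploration is never needed. It is also bounded and linear in the parameters, and the nominal system is known and incrementally stable. Later work allows more general dynamics, but assumes resets, or persistent excitation, or kernel structure together with stability of all candidate controllers on the true system. This leaves open whether the link between prediction and control is a general principle.

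We show that it is, for control-affine systems with Gaussian noise. Suppose that each model in a class $\calF$ has some stabilizing controller, which may destabilize the other models, and that the uncertainty satisfies a growth condition at infinity. Let $N(\varepsilon)$ be the covering number of $\calF$ in the supremum norm, on a ball of radius $O(\sqrt{\log T})$. Our main result, Theorem~\ref{thm:main}, gives a controller with
\[
 \Reg(T)\le \widetilde O\Big(\inf_{\varepsilon}\big\{\sqrt{T\log N(\varepsilon)}+\varepsilon T\big\}\Big)+\text{transient},
\]
where the transient is polylogarithmic in $T$. The first term is $T$ times the usual entropy bound on the error of regression \citep{yangbarron}. The models may be discontinuous and may vary arbitrarily in time. The oracle uses the best of all nonlinear feedback laws with given stability constants. For Lipschitz dynamics and quadratic cost, we prove that suitable constants make this oracle the unrestricted optimal controller.

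We complement the upper bound in two ways. First, we show that it is tight in $T$ and in the entropy for finite, parametric and H\"older classes. Second, we answer the question of \citet{boffi} of whether input-to-state stability can replace incremental stability. It can under Gaussian noise. Under their bounded noise model it cannot, because linear regret may be unavoidable.

The main obstacle is the cost of changing controllers. Exploring an unstructured class calls for frequent randomization, yet each change of controller causes a transient of constant cost. Changing every $H$ steps suggests regret of order $T/H+\sqrt{HT}$, which is at best $T^{2/3}$. We instead stop each controller at a random time, chosen so that, if its model is correct, the final time and state have a joint law that is \emph{the same for all models}. A change of controller then costs only as much as the model is wrong.

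\section{Related Work}

For linear systems with quadratic cost, the optimal regret is of order $\sqrt T$ \citep{abbasi,simchowitz}. For matched nonlinear uncertainty, \citet{boffi} prove $\widetilde O(\sqrt T)$ regret, and \citet{karapetyan} prove bounded regret for noiseless systems under sufficient excitation. The stochastic bound of \citet{boffi} without incremental stability needs persistent excitation and small noise, and holds with constant probability. \citet{li} studies output tracking for minimum-phase systems with $p$ nonlinear parameters, and finds the sharp exponent $p/(p+2)$ for the least-squares regulator. The nonlinear regret bounds of \citet{kakade} and \citet{wang} are episodic.

The closest results are due to \citet{sukhija} and \citet{muehlebach}, who both treat one trajectory under Gaussian noise. \citet{sukhija} obtain regret $O(\Gamma_T\sqrt T)$ for kernel models with information gain $\Gamma_T$. They assume that every policy in their class satisfies a drift condition on the true system. \citet{muehlebach} allow general model classes and obtain $\widetilde O(\sqrt{dpT})$ for $p$ parameters and $d$ inputs. They assume persistent excitation, Lipschitz policies and a smooth cost-to-go. We need none of these assumptions, but unlike both papers we ask that the input enter affinely, or through finitely many features. For Markov decision processes, \citet{he} handle general classes under bounded span and an eluder-type condition. To our knowledge, no earlier single-trajectory result attains the entropy rate for unmatched dynamics without an excitation or eluder-type condition. The analogous result for contextual bandits is due to \citet{fosterrakhlin}.

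Our controller borrows from several sources. Biasing an estimate toward low cost goes back to \citet{kumar}. The form of posterior sampling that we use, and its potential argument, follow \citet{zhang} and \citet{agarwal}. Our decoupling inequality combines those of \citet{russo} and \citet{zhang} with the coverability idea of \citet{coverage}. Discarding controllers that violate a stability bound is classical \citep{fu}. The stopping rule is a splitting construction \citep{nummelin,athreya}, in the retrospective form of \citet{mykland}. Adaptation at regeneration times is used by \citet{gilks} for Monte Carlo sampling, and by \citet{gopalan} for finite decision processes with a recurrent state. What we add is that the time and the state of regeneration have one law across all models. This makes the reduction work for time-varying dynamics.

\section{Problem Statement}

Fix a horizon $T\ge3$. All times below are at most $T$. The system is
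\begin{equation}\label{eq:system}
 x_{t+1}=F_\star(x_t,u_t,t)+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^d,
\end{equation}
where $x_0$ is given and the $w_t$ are independent $N(0,I)$ vectors. Any known nondegenerate covariance reduces to this case by a change of coordinates. The unknown map $F_\star$ lies in a known class $\calF$ of Borel maps of the form
\[
 F(x,u,t)=f(x,t)+B(x,t)u .
\]
Both $f$ and $B$ may differ between models. The dependence on time allows for trajectory tracking and for plants that change.

We write $z=(x,u,t)$ and $z_t=(x_t,u_t,t)$. Input constraints are described by a Borel set $\calZ$, and every controller must keep $z_t\in\calZ$. Typical choices are $\norm u\le 1$ and $\norm u\le M(1+\norm x)$. A \emph{feedback law} is a Borel map $\pi$ with $(x,\pi(x,t),t)\in\calZ$ for all $x,t$. The stage cost $c(z)$ is known and Borel. We fix constants $M,m,\gamma\ge1$ and $\rho\in(0,1)$, which the controller knows.

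\begin{definition}\label{def:stab}
A feedback law $\pi$ \emph{stabilizes} $F$ if, for all $\tau\le t$ and all disturbances $v_s$, every solution of $x_{s+1}=F(x_s,\pi(x_s,s),s)+v_s$ satisfies
\begin{equation}\label{eq:iss}
 \norm{x_t}\le\gamma\Big(1+\rho^{t-\tau}\norm{x_\tau}+\sum_{s=\tau}^{t-1}\rho^{t-1-s}\norm{v_s}\Big).
\end{equation}
The set of such laws is denoted $\Pi(F)$. A pair $(F,\pi)$ with $\pi\in\Pi(F)$ is called a \emph{design}.
\end{definition}

This is exponential input-to-state stability (E-ISS) with an offset. It places no restriction on the distance between two trajectories.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $\Pi(F)$ is nonempty for every $F\in\calF$.
\item[(ii)] $0\le c(z)\le M(1+\norm x)^m$ on $\calZ$.
\item[(iii)] $\norm{F(z)-F'(z)}\le M(1+\norm x)$ on $\calZ$ for all $F,F'\in\calF$. Moreover, $\calF$ is partitioned into $K<\infty$ nonempty \emph{groups}, such that any two models in one group satisfy
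\[
 \norm{F(z)-F'(z)}\le M+\frac{1-\rho}{2\gamma}\norm x\qquad\text{on }\calZ .
\]
\end{enumerate}
\end{assumption}

Part (iii) concerns growth at infinity. If the uncertainty is bounded, as in \citet{boffi}, then it holds with $K=1$.

Let $\Cost(F,\pi)$ be the expectation of $\sum_{t<T}c(z_t)$ when $\pi$ controls the model $F$ from $x_0$. We study
\[
 \Reg(T):=\E\sum_{t=0}^{T-1}c(z_t)-\inf_{\pi\in\Pi(F_\star)}\Cost(F_\star,\pi).
\]

Throughout, $C$ denotes a constant that depends only on $(n,m,M,\gamma,\rho)$, and $L$ denotes a quantity of the form $C(\log T)^C$. Both may change from line to line.

\subsection{The Adaptive Controller}\label{sec:alg}

Put $\Omega=[0,1]^n$ and define
\begin{gather*}
 \bar w=\sqrt n+\sqrt{6\log T},\qquad \bar\rho=\frac{1+\rho}{2},\qquad
 b=\frac{\gamma(2+M+\bar w)}{1-\bar\rho},\qquad r=(2\gamma+1)b,\\
 R_0=1+\gamma+\frac{\gamma\sqrt n}{1-\rho},\qquad
 a=\tfrac12(2\pi)^{-n/2}e^{-(2R_0+\sqrt n)^2/2}.
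\end{gather*}
Let $\ell$ be the least positive integer with $2\gamma b\bar\rho^{\ell}\le1$, and let $H=\ell\lceil 2a^{-1}\log T\rceil$. Note that $r\le C\sqrt{\log T}$ and $H\le L$.

\subsubsection{A finite list of designs}

Let $N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that partition $\calF$, in the distance
\[
 \sup\{\norm{F(z)-F'(z)}: z\in\calZ,\ \norm x\le r,\ t<T\}.
\]
Fix $\varepsilon\ge0$ with $N(\varepsilon)<\infty$. Intersecting such a partition with the groups gives at most $KN(\varepsilon)$ nonempty cells. For each cell $i$, choose a design $(F_i,\pi_i)$ that minimizes $\Cost$, to within $1$, among the designs whose model lies in that cell.

\subsubsection{Supervision}

Time is divided into episodes, and one law $\pi_i$ is applied in each. An episode that starts at time $\tau$ ends with an \emph{alarm} as soon as
\begin{equation}\label{eq:alarm}
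 \norm{x_t}>\gamma\bar\rho^{\,t-\tau}\norm{x_\tau}+b .
\end{equation}
All designs in the group of $F_i$ are then deleted. The alarm takes precedence over the other ways of ending an episode, and every episode ends by time $T$. There are three kinds of episode.
\begin{itemize}
\item If some design survives and $\norm{x_\tau}\le2b$, we run a \emph{learning episode}, described below.
\item If some design survives and $\norm{x_\tau}>2b$, we run a \emph{settling episode}. It applies any surviving design until $\norm{x_t}\le 2b$.
\item If no design survives, we run \emph{fallback episodes}, taking the groups in cyclic order. The $k$-th one applies a design from the current group until \eqref{eq:alarm} holds with $2^kb$ in place of $b$.
\end{itemize}

\subsubsection{Stopping a learning episode}

Let $\mu_{i,t}(\cdot\mid x)$ be the density of $x_t$ given $x_{t-\ell}=x$, when $\pi_i$ controls its own model $F_i$. At each time $t=\tau+\ell,\tau+2\ell,\dots$, a learning episode that uses design $i$ is stopped with probability
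\begin{equation}\label{eq:coin}
 \frac{a\,\ind\{x_t\in\Omega\}}{\mu_{i,t}(x_t\mid x_{t-\ell})}.
\end{equation}
It is stopped at time $\tau+H$ in any case. If there has been no alarm, the state at each of these times has norm at most $1+b\le2b$. Lemma~\ref{lem:minor} then shows that \eqref{eq:coin} is at most one. Also, every input of a learning episode is applied at a state with $\norm{x_t}\le r$.

\subsubsection{Choosing the design}

Number the learning episodes $e=1,2,\dots$, and write $t\in e$ if $u_t$ is applied during episode $e$. Given the time and state at which episode $e$ starts, let $P_{i,e}$ be its law when design $i$ is used on the true system. Let $\widehat P_{i,e}$ be its law when design $i$ is used on the model $F_i$. The cost that design $i$ predicts for itself is
\[
 J_{i,e}=\E_{\widehat P_{i,e}}\Big[\ind\{\text{no alarm}\}\sum_{t\in e}c(z_t)\Big].
\]
This quantity does not involve $F_\star$, and it is known when the episode starts. We draw the design $i_e$ from the distribution on the surviving designs given by
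\begin{equation}\label{eq:q}
 q_e(i)\propto\exp\Big(-\eta\sum_{e'\le e}J_{i,e'}-\frac18\sum_{e'<e}\ \sum_{t\in e'}\norm{x_{t+1}-F_i(z_t)}^2\Big),
\end{equation}
where $\eta=\sqrt{(\log(2KN(\varepsilon))+T\varepsilon^2)/(dT)}$.

\section{Regret Bounds for General Model Classes}

\subsection{Resets from Stability}

We first make precise the sense in which \eqref{eq:coin} resets the system. Suppose that a learning episode ends at time $\tau'$. Its \emph{outcome} is the symbol $\mathsf{alarm}$ if an alarm occurs. Otherwise the outcome is $(\tau',x_{\tau'})$ if $\tau'<T$, and the symbol $\mathsf{end}$ if $\tau'=T$.

\begin{proposition}\label{prop:reset}
Let learning episode $e$ start at time $\tau$. Let $G\in\{1,2,\dots\}$ be geometric with success probability $a$, and let $\xi$ be uniform on $\Omega$ and independent of $G$. Define $O^\circ=(\tau+G\ell,\xi)$ if $\tau+G\ell<T$, and $O^\circ=\mathsf{end}$ otherwise. For every design $i$, the law of the outcome under $\widehat P_{i,e}$ is within total variation distance $2T^{-2}$ of the law of $O^\circ$.
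\end{proposition}

Thus all designs make nearly the same prediction about where and when the next episode will begin. They can therefore be compared through the cost of the current episode alone.

Let $i_0$ be the cell that contains $F_\star$, and put $\Delta_i=F_i-F_\star$. Let $\chi_e$ be the indicator that learning episode $e$ takes place and that design $i_0$ survives at its start.

\begin{theorem}\label{thm:reduction}
Let Assumption~\ref{ass} hold, and replace \eqref{eq:q} by any causal rule for choosing a surviving design $i_e$. Then
\[
 \Reg(T)\le\E\sum_e\chi_e\Big[J_{i_e,e}-J_{i_0,e}+L\sum_{t\in e}\norm{\Delta_{i_e}(z_t)}\Big]+L\,C^K(1+\norm{x_0})^{m+1}.
\]
\end{theorem}

The design is chosen afresh at least once in every $H$ learning steps, yet the bound has no term that counts these changes.

\subsection{Main Results}

The sampling rule \eqref{eq:q} controls the sum in Theorem~\ref{thm:reduction}, which gives our main bound.

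\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $F_\star\in\calF$, the controller of Section~\ref{sec:alg} satisfies
\[
 \Reg(T)\le C(\log T)^C\Big[\sqrt{dT\log(2KN(\varepsilon))}+\sqrt d\,\varepsilon T+C^K(1+\norm{x_0})^{m+1}\Big].
\]
The constant $C$ depends only on $(n,m,M,\gamma,\rho)$.
\end{theorem}

The size of the comparator class $\Pi(F_\star)$ does not appear. The last term pays for finding a stabilizing controller. Exponential transients of this kind are familiar from linear systems \citep{chenhazan}.

For a finite class we may take $\varepsilon=0$, and the leading term is $\widetilde O(\sqrt{dT\log|\calF|})$. The next corollary treats nonlinear parameterizations.

\begin{corollary}\label{cor:param}
Let $\calF=\{F_\alpha:\alpha\in\mathcal C\}$, where $\mathcal C\subset\R^p$ has diameter at most one and
\[
 \norm{F_\alpha(z)-F_\beta(z)}\le M\norm{\alpha-\beta}(1+\norm x)\qquad\text{on }\calZ .
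\]
Let parts (i) and (ii) of Assumption~\ref{ass} hold. Then part (iii) holds with $K\le C^p$, and
\[
 \Reg(T)\le L\sqrt{dpT}+L\,C^K(1+\norm{x_0})^{m+1}.
\]
\end{corollary}

With bounded inputs, this covers neural networks for both $f$ and $B$, provided the weights are bounded and the activations are Lipschitz. The parameters need not be identifiable. The corollary also covers the matched model $f+B(u-Y\alpha)$ with bounded $B$ and $Y$, in which case $K=1$. It is then enough that $f$ be E-ISS, since the law $u=Y\alpha$ stabilizes the model with parameter $\alpha$.

We next drop the parameterization altogether.

\begin{corollary}\label{cor:holder}
Let the inputs satisfy $\norm u\le1$, and let each model have the form $F_0(z)+g(x)+G(x)u$. Here $F_0$ is known, and the entries of $g$ and $G$ lie in the unit ball of the H\"older space $C^s(\R^n)$, $s>0$. Let Assumption~\ref{ass} hold with $K=1$. Then
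\[
 \Reg(T)=\widetilde O\big(T^{(s+n)/(2s+n)}\big).
\]
\end{corollary}

Because the models may depend on time, the theorem also applies to plants that change without warning. The oracle then knows the changes in advance.

\begin{corollary}\label{cor:change}
Let $\mathcal C\subset\R^p$ have diameter at most one, and let $\norm{F_\alpha(z)-F_\beta(z)}\le M\norm{\alpha-\beta}$ on $\calZ$. Let $\calF$ consist of the maps $z\mapsto F_{\alpha_t}(z)$, where the sequence $\alpha_t\in\mathcal C$ changes value at most $S$ times. Under parts (i) and (ii) of Assumption~\ref{ass},
\[
 \Reg(T)\le L\sqrt{dp(S+1)T}+L(1+\norm{x_0})^{m+1}.
\]
\end{corollary}

\subsection{Regret Against the Optimal Controller}

So far the oracle has been required to satisfy \eqref{eq:iss}. For the nonlinear quadratic regulator, this requirement holds automatically.

\begin{proposition}\label{prop:opt}
Let $U\subset\R^d$ be closed and let $c=\norm x^2+\norm u^2$. Suppose that each $F(\cdot,\cdot,t)$ is $M$-Lipschitz on $\R^n\times U$, with $\norm{F(z)}\le M(1+\norm x+\norm u)$. Suppose that some $U$-valued law $\pi^\circ$ with $\norm{\pi^\circ(x,t)}\le M(1+\norm x)$ satisfies \eqref{eq:iss}. Then the least expected cost over all causal $U$-valued controllers is attained by a law $\pi$ that obeys $\norm{\pi(x,t)}\le M'(1+\norm x)$ and satisfies \eqref{eq:iss} with constants $(\gamma',\rho')$. The constants $M'$, $\gamma'$ and $\rho'<1$ depend only on $(n,M,\gamma,\rho)$.
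\end{proposition}

Suppose that every model satisfies these hypotheses. We can then use the constants $(\gamma',\rho')$ and the constraint set $\calZ=\{z:u\in U,\ \norm u\le M'(1+\norm x)\}$, and the oracle becomes the optimal controller. For example, let $\norm{F_\alpha(z)-F_\beta(z)}\le M\norm{\alpha-\beta}(1+\norm x+\norm u)$. After enlarging $M$, Corollary~\ref{cor:param} gives regret $\widetilde O(\sqrt{dpT})$ plus the transient against the unrestricted optimum.

\section{Lower Bounds}

\subsection{Optimality of the Rates}

The following result holds already for time-invariant systems with one input.

\begin{theorem}\label{thm:lower}
Let $d=1$, $|u|\le1$, $c=\norm x^2$ and $x_0=0$, and fix $s>0$. There is $\kappa=\kappa(n,s)>0$ with the following property. Let $k\ge1$ be an integer with $p:=k^n\le T$. There is a class of $2^p$ models, satisfying Assumption~\ref{ass} with $K=1$ and absolute constants, on which every controller has
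\[
 \max_{F_\star}\Reg(T)\ge\kappa\sqrt{pT}.
\]
If $p\le\sqrt T$, the class has the form in Corollary~\ref{cor:param}. If $k\le T^{1/(2s+n)}$, it has the form in Corollary~\ref{cor:holder}.
\end{theorem}

Taking $k=\lfloor T^{1/(2s+n)}\rfloor$ shows that $(s+n)/(2s+n)$ is the minimax exponent for H\"older dynamics. The rates $\sqrt{T\log|\calF|}$ and $\sqrt{pT}$ are likewise optimal up to logarithmic factors.

\subsection{Are the Assumptions Necessary?}

Some condition on the noise is needed once incremental stability is dropped. The following example is a matched system of the kind studied by \citet{boffi}, and it satisfies their noise assumption.

\begin{proposition}\label{prop:bounded}
There is a Lipschitz function $f:\R\to\R$ with $|f(x)|\le|x|/2$ for which the following holds. Consider
\[
 x_{t+1}=f(x_t)+\ind\{t=0\}(u_t-\alpha)+w_t,\qquad x_0=0,
\]
where the $w_t$ are independent and uniform on $\{-1,1\}$, and the cost is $x^2$. Every controller has regret at least $(T-5)/32$ against the oracle $u_t=\alpha$, for some $\alpha\in[0,1]$.
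\end{proposition}

Some structure in the input is needed too. Without it, $N$ models can encode an $N$-armed bandit, whose regret is of order $\sqrt{NT}$ for $N\le T$. Our proof uses only that $F-F'=\Theta_{F,F'}(x,t)\psi(x,u,t)$ for one feature map $\psi$ with values in $\R^{d+1}$. It therefore also covers finite input sets and polynomial dependence on the input, with $d+1$ equal to the number of features.

Finally, some restriction at infinity is needed even for stabilization. Superlinear parametric uncertainty can defeat every controller \citep{guo}, and so can a large enough ball of Lipschitz functions \citep{xieguo}.

\section{Conclusion and Future Work}

For stabilizable control-affine systems with Gaussian noise, the entropy of the model class bounds the regret along one trajectory, and the resulting rates are optimal. This is a statement about statistical limits. Our controller enumerates a cover, plans for each of its elements and evaluates transition densities. It must know the horizon and the noise law, and our constants grow at least exponentially with the state dimension. The recursive algorithms of \citet{boffi} avoid these drawbacks in the matched setting.

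A natural next step is a controller that attains the same rates using only calls to a regression routine and a planner. It would also be useful to allow degenerate noise, as in mechanical systems and systems with delay, and to determine the best dependence of the transient on the model class.

\appendix

\section{From Stability to Resets}

Define $\theta=\max\{1,\max_{t<T}\norm{w_t}/\bar w\}$. Gaussian concentration gives $\Pr(\norm{w_t}>\sqrt n+y)\le e^{-y^2/2}$ for $y\ge0$. A union bound then yields
\begin{equation}\label{eq:theta}
 \Pr(\theta>y)\le T^{-2y^2}\qquad\text{for all }y\ge1 .
\end{equation}
In particular, $\Pr(\theta>1)\le T^{-2}$, and each moment of $\theta$ is bounded uniformly in $T$.

The first lemma shows that a design raises no alarm on a model in its own group, unless the noise is large.

\begin{lemma}\label{lem:envelope}
Let $(F,\pi)$ be a design, and let $F'$ be in the group of $F$. If $\pi$ controls $F'$ from time $\tau$, then
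$\norm{x_t}\le\gamma\bar\rho^{\,t-\tau}\norm{x_\tau}+\theta b$ for all $t\ge\tau$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:iss} with $v_s=F'(z_s)-F(z_s)+w_s$. This gives $\norm{x_s}\le\gamma+y_s$, where $y_\tau=\gamma\norm{x_\tau}$ and $y_{s+1}=\rho y_s+\gamma\norm{v_s}$. By Assumption~\ref{ass}(iii),
\[
 y_{s+1}\le\rho y_s+\frac{1-\rho}{2}(\gamma+y_s)+\gamma(M+\theta\bar w)\le\bar\rho y_s+\gamma(1+M+\theta\bar w).
\]
Iterating this inequality proves the claim.
\end{proof}

\begin{lemma}\label{lem:minor}
Run a design on its own model from a state $x$. If $k\ge1$ and $\gamma\rho^k\norm x\le1$, then the state $k$ steps later has density at least $a$ on $\Omega$.
\end{lemma}
\begin{proof}
That state is $y+w$, where $w$ is the last noise vector and $y$ is independent of $w$. The vector $y$ is the state obtained by setting the last disturbance to zero. Hence \eqref{eq:iss} gives $\E\norm y\le R_0$, and so $\Pr(\norm y\le2R_0)\ge1/2$. The density at $x'\in\Omega$ is $(2\pi)^{-n/2}\E e^{-\norm{x'-y}^2/2}$, which is therefore at least $a$.
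\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reset}]
Run design $i$ on $F_i$ from time $\tau$ to time $T$, ignoring alarms and the limit $H$. At each time $t=\tau+k\ell<T$, $k\ge1$, perform the following trial. If $\norm{x_{t-\ell}}\le2b$, toss the coin \eqref{eq:coin} and output $(t,x_t)$ on success. Otherwise toss a coin with success probability $a$, and on success output $t$ together with an independent uniform point of $\Omega$.

Condition on the past up to time $t-\ell$, and let $A\subset\Omega$. In the first case, the probability of a success with output point in $A$ is
\[
 \int_A\mu_{i,t}(x\mid x_{t-\ell})\frac{a}{\mu_{i,t}(x\mid x_{t-\ell})}\,dx=a\,\mathrm{vol}(A).
\]
It is the same in the second case. So the first output, taken to be $\mathsf{end}$ if there is none, has exactly the law of $O^\circ$.

If $\theta=1$, Lemma~\ref{lem:envelope} shows that no alarm occurs and that the first case always applies. The first output then equals the outcome of the episode, unless the first $H/\ell$ trials all take place and fail. The two therefore differ with probability at most $T^{-2}+(1-a)^{H/\ell}\le2T^{-2}$.
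\end{proof}

Let $W(t,x)$ be the expected cost over times $t,\dots,T-1$ when design $i_0$ runs on its own model from $x_t=x$. Thus $W\ge0$ and $W(T,\cdot)=0$.

\begin{lemma}\label{lem:value}
Let $R\ge2b$, $\norm x\le R$, $\norm{x'}\le R$ and $t\le t'$. Then $W(t,x)\le CTR^m$, and
\[
 |W(t,x)-W(t',x')|\le CR^m\,(t'-t+\log R\log T).
\]
\end{lemma}
\begin{proof}
Consider two copies of the closed loop, started at $(t,x)$ and $(t',x')$. By \eqref{eq:iss} and Assumption~\ref{ass}(ii), each stage cost of either copy has second moment at most $CR^{2m}$. This proves the first claim.

Let $k\le C\log R$ be the least positive integer with $\gamma\rho^kR\le1$. Divide the time after $t'+k$ into blocks of length $k$. If no noise vector of a copy exceeds $\bar w$ in norm, then \eqref{eq:iss} shows that the copy has norm at most $b\le R$ at the start of each block. When both copies start a block with norm at most $R$, Lemma~\ref{lem:minor} lets us couple their paths so that the endpoints agree with probability at least $a$. Once the copies agree, we keep them together.

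After $\lceil2a^{-1}\log T\rceil$ blocks, the copies differ with probability at most $3T^{-2}$. The costs up to that time, or up to $T$ if it comes first, contribute at most $CR^m(t'-t+k\log T)$. By Cauchy--Schwarz, the later costs contribute at most $T\cdot CR^m\cdot\sqrt3/T$.
\end{proof}

Finally, we bound the state under the adaptive controller, whichever designs it chooses.

\begin{lemma}\label{lem:state}
The quantity $X:=2b+\max_{t\le T}\norm{x_t}$ satisfies $X\le C^K\theta^C(\norm{x_0}+b)$.
\end{lemma}
\begin{proof}
When $u_t=\pi_i(x_t,t)$, inequality \eqref{eq:iss} gives $\norm{F_i(z_t)}\le\gamma(1+\norm{x_t})$. Hence
\[
 \norm{x_{t+1}}\le(\gamma+M)(1+\norm{x_t})+\theta\bar w .
\]
Consider an episode that starts at $\tau$ and uses the threshold $b'\ge b$ in \eqref{eq:alarm}. All of its states except the last have norm at most $\gamma\norm{x_\tau}+b'$. So all of its states have norm at most $C(\norm{x_\tau}+b'+\theta b)$. An episode that ends before $T$ without an alarm ends at a state of norm at most $2b$.

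There are at most $K$ alarms before the fallback begins. By Lemma~\ref{lem:envelope}, the $k$-th fallback episode has no alarm if $2^k\ge\theta$ and it uses the group of $F_\star$. So there are at most $k_0=\lceil\log_2\theta\rceil+K$ fallback episodes. In total there are at most $K+k_0$ alarms, and all thresholds are at most $2^{k_0}b$. Therefore $X\le C^{K+k_0+1}(\norm{x_0}+2^{k_0}b+\theta b)$, which gives the claim.
\end{proof}

\section{Omitted Proofs for the Regret Bounds}

We begin with the reduction to episodes.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
To an episode of any kind, running from $\tau$ to $\tau'$, assign the score
\[
 Y=\sum_{t=\tau}^{\tau'-1}c(z_t)+W(\tau',x_{\tau'})-W(\tau,x_\tau).
\]
The scores add up to the total cost minus $W(0,x_0)$. Since $F_\star$ lies in cell $i_0$,
\[
 W(0,x_0)=\Cost(F_{i_0},\pi_{i_0})\le1+\inf_{\pi\in\Pi(F_\star)}\Cost(F_\star,\pi).
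\]
So the regret is at most one plus the expected sum of the scores. Call an episode \emph{regular} if it is a learning episode with $\chi_e=1$ and has no alarm.

\emph{Episodes that are not regular.} By Lemma~\ref{lem:value}, every episode satisfies
\[
 |Y|\le CX^m(\tau'-\tau+\log X\log T).
\]
Suppose that $\theta=1$. Then Lemma~\ref{lem:envelope} shows that design $i_0$ is never deleted. An episode that is not regular must then have an alarm or be a settling episode. There are at most $K$ of the first type. There are at most $K+1$ of the second, since a settling episode starts at time zero or just after an alarm. Each has length at most $H+C\log X$, because a settling episode has ended once $\gamma\bar\rho^{\,t-\tau}X\le b$. These scores therefore add up to at most $LKX^{m+1}$.

If $\theta>1$, the absolute values of all scores add up to at most $CTX^{m+1}\log T$. This event has probability at most $T^{-2}$. By Cauchy--Schwarz, \eqref{eq:theta} and Lemma~\ref{lem:state}, the two cases together contribute at most $LC^K(1+\norm{x_0})^{m+1}$ in expectation.

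\emph{Regular episodes.} Condition on the past at the start of a learning episode, and on the chosen design $i$. We drop the index $e$. Put $\widetilde Y=Y\ind\{\text{no alarm}\}$. Then
\[
 \widetilde Y=\ind\{\text{no alarm}\}\sum_{t=\tau}^{\tau'-1}c(z_t)+\Phi,\qquad
 \Phi:=\ind\{\text{no alarm}\}\big(W(\tau',x_{\tau'})-W(\tau,x_\tau)\big).
\]
Lemma~\ref{lem:value} with $R=r$ gives $|\widetilde Y|\le L$ and $|\Phi|\le L$. We make three comparisons.

First, under $\widehat P_{i_0}$, the accumulated cost plus $W(t,x_t)$ is a martingale and $\tau'$ is a bounded stopping time. Hence $\E_{\widehat P_{i_0}}Y=0$. We also have $Y\ge-W(\tau,x_\tau)$, and an alarm has probability at most $T^{-2}$ under this law. So
\[
 \E_{\widehat P_{i_0}}\widetilde Y\le T^{-2}W(\tau,x_\tau)\le L/T .
\]
Second, $\Phi$ is a function of the outcome. By Proposition~\ref{prop:reset},
\[
 \E_{\widehat P_i}\widetilde Y-\E_{\widehat P_{i_0}}\widetilde Y\le J_i-J_{i_0}+L/T^2 .
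\]
Third, $P_i$ and $\widehat P_i$ use the same feedback law and the same stopping rule. Couple them with the same coins and a maximal coupling of each transition. While the paths agree, they separate at step $t$ with conditional probability at most $\norm{\Delta_i(z_t)}$, which bounds the total variation distance between the two Gaussian transitions. Thus
\[
 \E_{P_i}\widetilde Y-\E_{\widehat P_i}\widetilde Y\le L\,\E_{P_i}\sum_{t=\tau}^{\tau'-1}\norm{\Delta_i(z_t)} .
\]
Add the three inequalities and multiply by $\chi_e$, which is determined when the episode starts. Summing over the at most $T$ learning episodes completes the proof.
\end{proof}

Theorem~\ref{thm:reduction} involves the error of a model along trajectories of its own controller. The sampling rule instead controls the error along trajectories of an independently drawn controller:
\[
 I_e:=\sum_{i,j}q_e(i)q_e(j)\,\E_{P_{j,e}}S_{i,e},\qquad S_{i,e}:=\sum_{t\in e}\norm{\Delta_i(z_t)}^2 .
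\]
The next lemma relates the two. It is the only place where the affine structure is used.

\begin{lemma}\label{lem:decouple}
For every learning episode,
\[
 \sum_iq_e(i)\,\E_{P_{i,e}}\sum_{t\in e}\norm{\Delta_i(z_t)}\le\sqrt{(d+1)\,r^nH\,I_e}.
\]
\end{lemma}
\begin{proof}
Let the episode start at $\tau$, and fix $t\in[\tau,\tau+H)$ with $t<T$. If $t=\tau$, let $\lambda_t$ be the point mass at $x_\tau$. Otherwise let $\lambda_t$ be $(2\pi)^{-n/2}$ times Lebesgue measure on the ball of radius $r$. In both cases $\lambda_t$ has mass at most $r^n$. The noise density is bounded by $(2\pi)^{-n/2}$, so the measure $P_{j,e}(t\in e,\ x_t\in\cdot\,)$ has a density $\varphi_j\le1$ with respect to $\lambda_t$.

Fix $x$ and write $\Delta_i(x,u,t)=\Theta_i\binom1u$, where $\Theta_i\in\R^{n\times(d+1)}$. Put
\[
 \psi_j=\binom{1}{\pi_j(x,t)},\qquad \omega_j=q_e(j)\varphi_j(x),\qquad \Sigma=\sum_j\omega_j\psi_j\psi_j^{\mathsf T}.
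\]
If $\omega_i>0$, then $\psi_i$ lies in the range of $\Sigma$. In that case $\norm{\Theta_i\psi_i}\le\norm{\Theta_i\Sigma^{1/2}}_F\,(\psi_i^{\mathsf T}\Sigma^\dagger\psi_i)^{1/2}$. Moreover,
\[
 \sum_i\omega_i\psi_i^{\mathsf T}\Sigma^\dagger\psi_i=\operatorname{rank}\Sigma\le d+1,\qquad
 \norm{\Theta_i\Sigma^{1/2}}_F^2=\sum_j\omega_j\norm{\Theta_i\psi_j}^2 .
\]
By Cauchy--Schwarz and the bound $\omega_i\le q_e(i)$,
\[
 \sum_iq_e(i)\varphi_i(x)\norm{\Theta_i\psi_i}\le\Big((d+1)\sum_{i,j}q_e(i)q_e(j)\varphi_j(x)\norm{\Theta_i\psi_j}^2\Big)^{1/2}.
\]
Integrate against $\lambda_t$ and sum over $t$. The total mass is at most $r^nH$, so a second application of Cauchy--Schwarz gives the claim.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $L_0=2\big(8+HM^2(1+r)^2\big)$. Under the rule \eqref{eq:q},
\[
 \E\sum_e\chi_e\Big[\sum_iq_e(i)J_{i,e}-J_{i_0,e}+\frac{I_e}{\eta L_0}\Big]\le\frac{\log(KN(\varepsilon))+T\varepsilon^2}{\eta}.
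\]
\end{lemma}
\begin{proof}
Define
\[
 \Lambda_{i,e}=\sum_{t\in e}\big(\norm{x_{t+1}-F_i(z_t)}^2-\norm{w_t}^2\big)=S_{i,e}-2\sum_{t\in e}\langle w_t,\Delta_i(z_t)\rangle .
\]
The subtracted term does not depend on $i$, so using $\Lambda_{i,e}$ in \eqref{eq:q} leaves $q_e$ unchanged. We have
\[
 \exp(-\Lambda_{i,e}/8)=\Big[\exp\Big(\frac12\sum_{t\in e}\langle w_t,\Delta_i(z_t)\rangle-\frac{S_{i,e}}8\Big)\Big]^{1/2}\Big[\exp\Big(-\frac{S_{i,e}}8\Big)\Big]^{1/2}.
\]
Under each $P_{j,e}$, the first bracket is an exponential martingale at a bounded stopping time, so it has mean one. For the second bracket, note that $S_{i,e}\le HM^2(1+r)^2$ and that $\exp(-y)\le1-y/(1+y)$ for $y\ge0$. Hence it is at most $1-2S_{i,e}/L_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mgf}
 \E_{P_{j,e}}\exp(-\Lambda_{i,e}/8)\le\big(1-2\E_{P_{j,e}}S_{i,e}/L_0\big)^{1/2}\le1-\E_{P_{j,e}}S_{i,e}/L_0 .
\end{equation}

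Let $Z_0\le KN(\varepsilon)$ be the number of designs, and let
\[
 Z_e=\sum_{i}\exp\Big(-\sum_{e'\le e}\big(\eta J_{i,e'}+\Lambda_{i,e'}/8\big)\Big),
\]
where the sum is over the designs that survive at the start of episode $e$. Let $Z_e'$ be the same sum with the term $\Lambda_{i,e}$ left out. Then $Z_e'$ is the normalizing constant of $q_e$. Deletions only remove terms, so
\[
 \frac{Z_{e-1}}{Z'_e}\ge\sum_iq_e(i)\exp(\eta J_{i,e})\ge\exp\Big(\eta\sum_iq_e(i)J_{i,e}\Big),\qquad
 \frac{Z_e}{Z_e'}=\sum_iq_e(i)\exp(-\Lambda_{i,e}/8).
\]
Write $\E_e$ for expectation given the past just before $i_e$ is drawn. By \eqref{eq:mgf} and the inequality $\log y\le y-1$,
\[
 \E_e\log\frac{Z_e}{Z_{e-1}}\le-\eta\sum_iq_e(i)J_{i,e}-\frac{I_e}{L_0}.
\]
Multiply by $\chi_e$, sum over $e$ and take expectations. Since $\chi_e$ is nonincreasing in $e$, the left side telescopes to $\E\log(Z_{\bar e}/Z_0)$, where $\bar e=\sum_e\chi_e\le T$. The sum $Z_{\bar e}$ contains the term for $i_0$, so
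\[
 \log Z_{\bar e}\ge-\sum_e\chi_e\big(\eta J_{i_0,e}+\Lambda_{i_0,e}/8\big).
\]
Finally, $\norm{\Delta_{i_0}(z_t)}\le\varepsilon$ at every learning step. Thus $\E\sum_e\chi_e\Lambda_{i_0,e}=\E\sum_e\chi_eS_{i_0,e}\le T\varepsilon^2$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=\log(2KN(\varepsilon))+T\varepsilon^2$. In Theorem~\ref{thm:reduction}, average over the draw of $i_e$ and apply Lemmas~\ref{lem:decouple} and~\ref{lem:potential}. Since $r^nH\le L$, we obtain
\[
 \Reg(T)\le\frac A\eta+\E\sum_e\chi_e\Big[L\sqrt{dI_e}-\frac{I_e}{\eta L_0}\Big]+LC^K(1+\norm{x_0})^{m+1}.
\]
Each bracket is at most $\eta dL^2L_0/4$, and there are at most $T$ of them. The quantity $L_0$ is polylogarithmic in $T$, and $\eta=\sqrt{A/(dT)}$. So the first two terms are at most $L\sqrt{dTA}$, as required.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:param}, \ref{cor:holder} and~\ref{cor:change}]
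A subset of $\R^p$ of diameter at most one can be partitioned into at most $(1+4/\delta)^p$ sets of diameter at most $\delta$. In Corollary~\ref{cor:param}, the choice $\delta=(1-\rho)/(2\gamma M)$ gives the groups. The choice $\delta=1/(TM(1+r))$ gives $\log N(1/T)\le Cp\log T$. Take $\varepsilon=1/T$.

In Corollary~\ref{cor:holder}, cover the ball of radius $r$ by $O(r^n)$ unit cubes. On each cube, the unit ball of $C^s$ has logarithmic covering number $O(\varepsilon^{-n/s})$ in the supremum norm \citep{kolmogorov}. Hence $\log N(\varepsilon)=O(r^n\varepsilon^{-n/s})$, with a constant depending on $n$, $d$ and $s$. Take $\varepsilon=T^{-s/(2s+n)}$.

In Corollary~\ref{cor:change}, the uncertainty is bounded by $M$, so $K=1$. There are at most $T^S$ choices of the change times. For each, we partition the $S+1$ parameter values at scale $1/(MT)$. Thus $\log N(1/T)\le C(S+1)p\log T$. Take $\varepsilon=1/T$.
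\end{proof}

\section{Optimality Implies Stability}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $V_t$ be the optimal cost-to-go, with $V_T=0$. The dynamics are continuous, and the cost is continuous, nonnegative and coercive. So dynamic programming gives a Borel feedback law $\pi$ that attains $V_t$ from every initial time and state \citep[Chapter~8]{bertsekas}. Put $h_t=V_t-\inf V_t\ge0$ and $G_t(x)=F(x,\pi(x,t),t)$.

\emph{Step 1: $h_t(x)\le C(1+\norm x^2)$.}
Let $(x_s)$ be the trajectory of $\pi^\circ$ from $x_t=x$. By \eqref{eq:iss}, its expected stage cost at time $s$ is at most $C_0(1+\rho^{s-t}\norm x^2)$, for some constant $C_0$. Let $k\le C(1+\norm x)$ be the least nonnegative integer with $\rho^k\norm x^2\le1$.

Let $(y_s)$ be the optimal trajectory from an arbitrary state $y_t=y$. Let $s$ be the first time in $[t+k,T)$ at which its expected stage cost is at most $2C_0$. On $[t+k,s)$, this trajectory pays more in expectation than the first one. Using $\pi^\circ$ through time $s$ and $\pi$ afterwards, we get
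\begin{equation}\label{eq:compare}
 V_t(x)-V_t(y)\le C(1+\norm x^2)+\E h_{s+1}(x_{s+1})-\E h_{s+1}(y_{s+1}).
\end{equation}
If there is no such $s$, the same bound holds without the last two terms.

At time $s$, both trajectories have expected stage cost at most $2C_0$. So the conditional means of $x_{s+1}$ and $y_{s+1}$ have second moments at most some constant $C_1$. As in Lemma~\ref{lem:minor}, both states then have density at least some constant $a'>0$ on $\Omega$. Put
\[
 \vartheta=\frac{a'}{2(C_1+n)},\qquad D=\sup_{t,x}\frac{h_t(x)}{1+\vartheta\norm x^2}.
\]
The supremum is finite because the horizon is finite. Cancel the common part of the two laws in \eqref{eq:compare} and use $h_{s+1}\ge0$. This bounds the last two terms by $D(1-a'+\vartheta(C_1+n))=D(1-a'/2)$. Taking the supremum over $y$ gives $h_t(x)\le C(1+\norm x^2)+D(1-a'/2)$. Hence $D\le C/\vartheta+D(1-a'/2)$, and so $D\le C$.

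\emph{Step 2: decrease in expectation.}
Applying $\pi^\circ$ for one step from the origin, and using Step 1, gives $\inf V_t-\inf V_{t+1}\le C$. For $t<T$, the Bellman equation therefore yields
\begin{equation}\label{eq:bellman}
 \norm x^2+\norm{\pi(x,t)}^2+\E h_{t+1}(G_t(x)+w_t)\le h_t(x)+C .
\end{equation}
Together with Step 1, this shows that $\norm{\pi(x,t)}$ and $\norm{G_t(x)}$ are at most $C(1+\norm x)$. It also shows that $\E h_{t+1}(G_t(x)+w_t)\le\varrho h_t(x)+C$ for a constant $\varrho<1$. Optimal trajectories thus satisfy $\E\norm{x_s}^2\le C(1+\varrho^{s-t}\norm{x_t}^2)$ for $t\le s<T$.

\emph{Step 3: for each $\delta>0$ there is $C_\delta$ such that}
\begin{equation}\label{eq:cont}
 h_t(x')\le h_t(x)+\delta\norm x^2+C_\delta(1+\norm{x-x'}^2).
\end{equation}
Let $(x_s)$ be the optimal trajectory from $x$. Starting from $x'$, apply the same inputs under the same noise for $k$ steps, or until time $T$, and then act optimally. This controller is causal, since past noise can be recovered from past states. During these steps, $\norm{x_s'-x_s}\le M^k\norm{x-x'}$. For $\delta'>0$, each stage cost increases by at most
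\[
 \delta'\norm{x_s}^2+(1+1/\delta')M^{2k}\norm{x-x'}^2 .
\]
If $t+k<T$, the remaining cost increases by at most
\[
 h_{t+k}(x'_{t+k})\le C\big(1+\norm{x_{t+k}}^2+M^{2k}\norm{x-x'}^2\big).
\]
By Step 2, the total expected increase is at most $C(\delta'+\varrho^k)\norm x^2+C_{k,\delta'}(1+\norm{x-x'}^2)$. Choosing $\delta'$ small and $k$ large proves \eqref{eq:cont}.

\emph{Step 4: conclusion.}
Apply \eqref{eq:cont} at time $t+1$, with $G_t(x)+w_t$ in place of $x$ and $G_t(x)+v$ in place of $x'$. Average over $w_t$ and use \eqref{eq:bellman}. For a small enough constant $\delta$, we get
\[
 h_{t+1}(G_t(x)+v)\le h_t(x)-\tfrac12\norm x^2+C(1+\norm v^2)\le\varrho'h_t(x)+C(1+\norm v^2)
\]
with a constant $\varrho'\in(0,1)$. Iterate this bound, use $\norm x^2-C\le h_t(x)\le C(1+\norm x^2)$, and take square roots. This gives \eqref{eq:iss} for $t<T$, with $\rho'=\sqrt{\varrho'}$. The linear growth of $G_{T-1}$ extends it to $t=T$.
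\end{proof}

\section{Omitted Proofs for the Lower Bounds}

The first proof adapts the hypercube construction for nonparametric bandits \citep{rigollet}. Here the state plays the role of the context.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth nonzero function $\phi:\R^n\to[0,1]$ supported in the interior of $\Omega$. For $j\in\{0,\dots,k-1\}^n$, let $\phi_j(x)=\phi(kx-j)$. These $p$ functions have disjoint supports in $\Omega$, each of volume at most $1/p$. Let $\delta\in(0,1/2]$ be a constant chosen below, and put $\epsilon=\delta\sqrt{p/T}\le\delta$. For $\sigma\in\{-1,1\}^p$, define
\[
 g_\sigma=\epsilon\sum_j\sigma_j\phi_j,\qquad F_\sigma(x,u)=(1+g_\sigma(x)u)\,\mathbf e_1,
\]
where $\mathbf e_1$ is the first coordinate vector. Since $\norm{F_\sigma}\le2$, every feedback law satisfies \eqref{eq:iss} with $\gamma=2$ and $\rho=1/2$. Assumption~\ref{ass} holds with $M=K=1$ and $m=2$. Under any controller,
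\begin{equation}\label{eq:stage}
 \E\norm{x_{t+1}}^2=n+1+2\,\E[g_\sigma(x_t)u_t]+\E[g_\sigma(x_t)^2u_t^2].
\end{equation}
As $g_\sigma(0)=0$, all controllers have the same expected cost at times $0$ and $1$.

For $t\ge1$, the conditional density of $x_t$ is at most one, and on $\Omega$ it is at least a positive constant depending on $n$. Hence $\E|g_\sigma(x_t)|\ge\kappa_0\epsilon$ for some $\kappa_0=\kappa_0(n)>0$. For the law $u=-\operatorname{sign}g_\sigma(x)$, the quantity \eqref{eq:stage} is thus at most $n+1-2\kappa_0\epsilon+\delta\epsilon$.

Now fix any adaptive controller, and draw $\sigma$ uniformly. Write $x_{t,1}$ for the first coordinate of $x_t$. Since $g_\sigma^2$ does not depend on $\sigma$, the posterior at time $t$ is proportional to $\exp(\sum_j\sigma_jA_{j,t})$, where
\[
 A_{j,t}=\epsilon\sum_{i<t}\phi_j(x_i)u_i(x_{i+1,1}-1).
\]
The posterior mean of $\sigma_j$ is $\tanh A_{j,t}$, whose absolute value is at most $|A_{j,t}|$. We have $x_{i+1,1}-1=g_\sigma(x_i)u_i+w_{i,1}$ and $\E\sum_{i<T}\phi_j(x_i)^2\le T/p$. Bounding the drift and martingale parts separately gives
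\[
 \E|A_{j,t}|\le\epsilon^2T/p+\epsilon\sqrt{T/p}\le2\delta .
\]
If $x_t\in\Omega$, then $|A_{j,t}|\le|A_{j,t-1}|+\epsilon$. Also, the conditional mean of $\phi_j(x_t)$ given the past is at most $1/p$. Therefore, for $t\ge1$,
\[
 \big|\E[g_\sigma(x_t)u_t]\big|\le\epsilon\sum_j\E\big[\phi_j(x_t)(|A_{j,t-1}|+\epsilon)\big]\le\epsilon(2\delta+\epsilon)\le3\delta\epsilon .
\]
So the average of \eqref{eq:stage} over $\sigma$ is at least $n+1-6\delta\epsilon$. Take $\delta\le\kappa_0/7$ and sum over $1\le t\le T-2$. The average regret is then at least $\kappa_0\epsilon(T-2)\ge\kappa_0\delta\sqrt{pT}/3$.

It remains to check the last two claims. The parameters $\alpha=\sigma/(2\sqrt p)$ form a set of diameter one. The models are Lipschitz in $\alpha$ with constant $2\epsilon\sqrt p$, which is at most one when $p\le\sqrt T$. The $C^s$ norm of $g_\sigma$ is at most $C_{n,s}\epsilon k^s$, which is at most $C_{n,s}\delta$ when $k\le T^{1/(2s+n)}$. Decreasing $\delta$ makes this at most one.
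\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let
\[
 f(x)=\min\big\{\tfrac14,\ \tfrac12|x|,\ 2\operatorname{dist}(x,\{-1,1\})\big\}.
\]
For $y\in[0,1/4]$ we have $f(y\pm1)=\min\{1/4,2y\}$. Hence, for $t\ge1$,
\[
 f(x_{t+1})=\min\{1/4,\,2f(x_t)\},\qquad \E x_{t+1}^2=1+\E f(x_t)^2 .
\]
The oracle has $x_1=\pm1$, so $f(x_t)=0$ and $x_t^2=1$ for all $t\ge1$.

Now draw $\alpha$ uniformly from $[0,1]$. The input $u_0$ is independent of $\alpha$. With probability at least $1/2$, the state $x_1=u_0-\alpha+w_0$ is therefore at distance at least $1/12$ from $\{-1,0,1\}$. On that event $f(x_1)\ge1/24$, and so $f(x_t)=1/4$ for all $t\ge4$. It follows that $\E x_t^2\ge1+1/32$ for $t\ge5$, while $\E x_t^2\ge1$ for $1\le t\le4$. The regret averaged over $\alpha$ is thus at least $(T-5)/32$.
\end{proof}

\end{document}
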